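# Logarithmically Many Subgaussian Subjects Suffice for Canonical Variates in Wasserstein Metric Space

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many subjects are needed to learn canonical variates when each subject is a probability distribution on $\mathbb R^d$ and two classes are compared by a Fisher ratio of projected Wasserstein distances. Counting parameters suggests a cohort of size proportional to $d$. We prove that order $\log d$ suffices when the subject distributions are uniformly subgaussian with bounded means. For any population of such distributions, the $q$-dimensional projections can be covered, to root-mean-square Wasserstein error $\varepsilon$, by a set of log-cardinality $(2q/\varepsilon)^C\log(ed)$, where $C$ is an absolute constant. The between- and within-class variations of $n$ fully observed subjects per class therefore converge uniformly over projections at rate $q^2(\log d/n)^c$. If the subjects contain Gaussian noise of fixed variance and $q$ is fixed, the rate improves to $\sqrt{\log d/n}$, up to powers of $\log(n/\log d)$. For $q=1$ we give a lower bound of the same order. With $m$ observations per subject, one variate, and within-class variation bounded below, the Fisher ratio can be estimated uniformly if and only if $n/\log d$, $m$, and $nm/d$ all diverge.

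**Keywords:** Optimal transport, Canonical variates, Distributional data, Metric entropy, Subgaussian distributions

## 1. Introduction

A single-cell study typically measures many cells from few people. Each subject contributes one class label and a cloud of points in $\mathbb R^d$, viewed as a sample from a subject-specific distribution. The Optimal Transport And Fisher-ratio (OTAF) method of Li and Lin (2024) reduces the dimension of such data by maximizing a ratio of between-class to within-class projected Wasserstein distances. Their applications have 11 to 29 subjects and 30 to 100 features. For vector data, a discriminant direction fitted with fewer subjects than features generally overfits, unless structure such as sparsity is imposed.

Existing theory falls into two groups, according to what is sampled. The first holds the distributions fixed and samples cells. It includes the perturbation bounds of Li and Lin (2024) and uniform bounds for projected empirical measures (Lin et al., 2021; Niles-Weed and Rigollet, 2022; Nietert et al., 2022; Boedihardjo, 2024; Bartl and Mendelson, 2026). These results do not address new subjects.

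The second group samples the distributions themselves. It treats barycenters and principal components (Bigot, 2020), kernel dimension reduction (Zhang et al., 2022), and laws of large numbers for random measures (Passeggeri et al., 2026). It does not concern a learned projection of a high-dimensional feature space. For that problem, the general bound we know of comes from covering all $d\times q$ projection matrices, and it requires about $dq$ subjects.

This leaves a basic question: *How large must a cohort be for a projection learned from it to separate new subjects equally well?*

We show that the answer is of order $\log d$ for uniformly subgaussian subjects with bounded means. No sparsity, parametric model, or smoothness is assumed. The reason is that a population of such subjects can distinguish only polynomially many projections at any fixed accuracy.

For criteria that depend only on second moments, a logarithmic bound follows from the noncommutative Khintchine inequality (Lust-Piquard, 1986; Rudelson, 1999). A Wasserstein distance depends on the whole projected distribution, so that argument does not apply. The closest structural result is that of Diakonikolas et al. (2024), who prove that subgaussian moment bounds have sum-of-squares certificates. Those certificates bound the size of projected moments, whereas we must count the projected distributions. Our main external tools are the convex-order theorem of van Handel (2025) and the coupling of Hua et al. (2026).

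We make four contributions, the first three for uniformly subgaussian subjects with bounded means.

(i) We prove a covering theorem for projections. Its entropy is logarithmic in $d$ and polynomial in $q$ and the inverse accuracy.

(ii) We derive uniform error bounds for the Wasserstein variations. The rate in the number of subjects is nearly parametric when the subjects contain Gaussian noise of fixed variance.

(iii) For one variate and within-class variation bounded below, we characterize the numbers of subjects and cells that permit uniform estimation of the Fisher ratio.

(iv) We show that the covering theorem fails if the bound on the means is removed, or if subgaussian tails are replaced by bounded covariance.

Section 2 gives background. Section 3 presents the upper bounds and Section 4 the lower bounds. Section 5 concludes, and the appendices contain the proofs.

## 2. Preliminaries

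We write $W$ for the 2-Wasserstein distance, $\|\cdot\|$ for Euclidean and operator norms, and $\|\cdot\|_F$ for the Frobenius norm. For two distributions, $\|\cdot\|_1$ is the $L^1$ distance between their densities. The symbols $C,c$ denote positive absolute constants, and $C_q$ depends only on $q$. Their values may change between lines. Throughout, $G\sim N(0,I_d)$ and $\gamma_\eta=N(0,\eta^2I_q)$.

Let $\operatorname{St}(q,d)=\{A\in\mathbb R^{d\times q}:A^\top A=I_q\}$. If $X\sim P$, then $A_\#P$ is the distribution of $A^\top X$.

Let $\mathcal S_d$ be the class of distributions on $\mathbb R^d$ such that

$$
\|EX\|\le1,\qquad E\exp\langle z,X-EX\rangle\le\exp(\|z\|^2/2)\quad\text{for all }z. \tag{1}
$$

Other constant bounds reduce to (1) by a change of units. The norm $\|X\|$ may be of order $\sqrt d$. The class contains Gaussians with bounded mean and covariance, and centered vectors with independent coordinates in $[-1,1]$. It also contains every mixture of its centered members.

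We use two recent results.

**Fact A** (van Handel, 2025, Theorem 1.1). *There is an absolute $c_0\in(0,1]$ such that every centered $X$ with distribution in $\mathcal S_d$ satisfies $Ef(2c_0X)\le Ef(G)$ for all convex $f$.*

**Fact B** (Hua et al., 2026, Proposition 3.3). *Let $X$ be centered, taking finitely many values $x_i$ with probabilities $p_i>0$. Suppose $Ef(2X)\le Ef(G)$ for all convex $f$. Then $X$ and $G$ can be coupled so that $E[G\mid X]=X$ and, given $X=x_i$, the density of $G$ relative to $N(0,I_d)$ has the form*

$$
y\mapsto e^{u_i+\langle v_i,y\rangle}\Big/\sum_jp_je^{u_j+\langle v_j,y\rangle}.
$$

These relative densities are smooth and log-concave. By the inequality of Brascamp and Lieb (1976), each conditional distribution therefore satisfies the Poincaré inequality $\operatorname{Var}f\le E\|\nabla f\|^2$.

## 3. Method

### 3.1 The Cohort-Level Objective

Let $\Pi_1,\Pi_2$ be arbitrary probability distributions on $\mathcal S_d$, describing the subjects in two classes. Put $D_A(P,P')=W^2(A_\#P,A_\#P')$. For independent $P_1,P_1'\sim\Pi_1$ and $P_2,P_2'\sim\Pi_2$, define

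$$
V_B(A)=ED_A(P_1,P_2),\qquad V_W(A)=\tfrac12E\{D_A(P_1,P_1')+D_A(P_2,P_2')\}.
$$

Both are at most $8q$. The population Fisher ratio is

$$
F(A)=\frac{V_B(A)}{V_W(A)+\lambda},
$$

where $\lambda\ge0$ is an optional ridge. It measures separation among new subjects.

We draw $n\ge2$ subjects independently from each class, and then $m$ independent cells from each subject. For $\iota\in\{B,W\}$, let $V_\iota^{(n)}$ be the average of $D_A$ over all between-class or within-class pairs of sampled subjects. Let $\widehat V_\iota$ be the same average computed from the empirical measures, and let $\widehat F$ be the resulting ratio. When $\lambda=0$, $\widehat F$ is the all-pair empirical OTAF objective.

### 3.2 Covering the Projections

**Theorem 1 (Entropy of projections).** *Let $\Pi$ be any probability distribution on $\mathcal S_d$, let $1\le q\le d$, and let $\eta,\varepsilon\in(0,1]$. Define*

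$$
\mathcal H=C\,\frac{q^{46}}{\eta^{40}}\,\log^{26}\!\Big(\frac{eq}{\eta\varepsilon}\Big)\,\frac{\log(ed)}{\varepsilon^2}. \tag{2}
$$

*(i) There is a set $\mathcal N\subset\operatorname{St}(q,d)$ with $\log|\mathcal N|\le\mathcal H$ such that every $A\in\operatorname{St}(q,d)$ has some $A'\in\mathcal N$ with*

$$
\int\big\|(A_\#P)*\gamma_\eta-(A'_\#P)*\gamma_\eta\big\|_1^2\,d\Pi(P)\le\varepsilon^2 .
$$

*(ii) There is a set $\mathcal N\subset\operatorname{St}(q,d)$ with $\log|\mathcal N|\le(2q/\varepsilon)^C\log(ed)$ such that every $A\in\operatorname{St}(q,d)$ has some $A'\in\mathcal N$ with*

$$
\int W^2(A_\#P,A'_\#P)\,d\Pi(P)\le\varepsilon^2 .
$$

The number of subject distributions in the support of $\Pi$ does not enter either bound. The theorem follows from a statement that involves no population at all.

**Proposition 2 (Indistinguishable projections).** *Let $\mathcal A\subset\operatorname{St}(q,d)$ be finite, with uniform distribution $\mu_0$, and let $\eta,\varepsilon\in(0,1]$. There is a distribution $\mu$ on $\mathcal A$ with $\operatorname{KL}(\mu\|\mu_0)\le\mathcal H$ such that, for independent $A,A'\sim\mu$ and every $P\in\mathcal S_d$,*

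$$
E\big\|(A_\#P)*\gamma_\eta-(A'_\#P)*\gamma_\eta\big\|_1^2\le\varepsilon^2/16 .
$$

The proof has three steps.

1. We choose $\mu$ so that linear and quadratic functions of $A$ concentrate (Appendix A). The information cost is logarithmic in $d$.
2. We expand the projected distribution around a Gaussian mixture that does not depend on $A$. Fact B expresses its Hermite coefficients through matrix polynomials in $A$, and the coefficients decay geometrically with their degree (Appendix B).
3. We sum the expansion in $L^1$ (Appendix C). Geometric decay is what keeps the dependence on $q$ and $1/\eta$ polynomial.

The first step is related to the entropy-efficient decompositions of Austin (2018) and Eldan (2020). Its information bound parallels those for learning quantum states (Aaronson, 2007). The Gaussian mixture approximation recalls the theory of typical projections (Diaconis and Freedman, 1984; Meckes, 2012). There the projection is uniformly random, whereas here it must be drawn from an arbitrary prescribed set.

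### 3.3 Propagation of Sampling Error

All suprema below are over $\operatorname{St}(q,d)$.

**Theorem 3 (Uniform estimation of the variations).** *Let $\Pi_1,\Pi_2$ be distributions on $\mathcal S_d$, and let $\iota\in\{B,W\}$. Suppose $s=\sqrt{\log(ed)/n}\le1$.*

*(i) Without further assumptions,*

$$
E\sup_A|V^{(n)}_\iota(A)-V_\iota(A)|\le Cq^2\Big\{\frac{\log(ed)}n\Big\}^{c}.
$$

*(ii) Suppose that, for some $\eta\in(0,1]$, every subject has the form $P^\circ*N(0,\eta^2I_d)$. Then*

$$
E\sup_A|V^{(n)}_\iota(A)-V_\iota(A)|\le\Big\{\frac{2q}{\eta}\log\frac es\Big\}^C\sqrt{\frac{\log(ed)}n}.
$$

*(iii) If $nm\ge d$, then*

$$
E\sup_A|\widehat V_\iota(A)-V^{(n)}_\iota(A)|\le C_q\Big\{m^{-1/(q+4)}+\Big(\frac d{nm}\Big)^{1/5}\Big\}.
$$

Appendix D gives the proof. Part (ii) covers Gaussian mixtures in $\mathcal S_d$ with any number of components, provided that all component covariances are at least $\eta^2I_d$. Part (iii) uses standard arguments, and its exponents are not optimized. It shows that the ambient dimension need only be matched by the *total* number of cells.

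Parts (i) and (ii) are proved for an average over independent, identically distributed pairs. Hence, at fixed $q$ and accuracy, $O(\log d)$ randomly drawn pairs also approximate the variations of any fixed cohort in $\mathcal S_d$, simultaneously for all projections.

**Corollary 4 (Fisher ratio).** *Suppose $V_W(A)+\lambda\ge\nu>0$ for all $A$. Let $\Delta=\max_\iota\sup_A|\widehat V_\iota(A)-V_\iota(A)|$. On the event $\Delta\le\nu/2$,*

$$
\sup_A|\widehat F(A)-F(A)|\le\varepsilon_F:=2\Delta(\nu+8q)/\nu^2 .
$$

*On this event, every projection $\widehat A$ satisfies*

$$
\sup_AF(A)-F(\widehat A)\le2\varepsilon_F+\Big\{\sup_A\widehat F(A)-\widehat F(\widehat A)\Big\}.
$$

This is the ratio calculation of Li and Lin (2024), now applied to the cohort-level objective: the error is at most $\Delta/(\nu-\Delta)+8q\Delta/\{\nu(\nu-\Delta)\}$. The same statement holds for fully observed subjects, with $V^{(n)}_\iota$ in place of $\widehat V_\iota$. Because the bound is uniform, it covers local optima as well as global ones.

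## 4. Lower Bounds

In this section $q=1$, $\lambda=0$, and $d\ge3$. Let $\mathcal M_d$ be the class of pairs $(\Pi_1,\Pi_2)$ of distributions on $\mathcal S_d$ such that $V_W(a)\ge1/16$ for every unit vector $a$. Proofs are in Appendix E.

**Theorem 5 (Minimax lower bounds).**

*(i) For every estimator $\widehat a$, there is a model in $\mathcal M_d$ under which, with probability at least $1/10$,*

$$
\max_aF(a)-F(\widehat a)\ge c\min\Big\{1,\sqrt{\frac{\log d}n}+\sqrt{\frac d{nm}}\Big\}.
$$

*The subjects can be taken to be centered Gaussians with covariances between $I_d/16$ and $I_d$. The term $\sqrt{\log d/n}$ remains when the subjects are fully observed.*

*(ii) For each $m$ there is $c_m>0$, independent of $n$ and $d$, with the following property. Under some model in $\mathcal M_d$, any given estimator of $F(e_1)$ errs by at least $c_m$ with probability at least $1/2$.*

Thus, for one variate and fully observed subjects, the rate given by Theorem 3(ii) with $\eta=1/4$ is optimal up to a power of $\log(en/\log d)$. Combining the upper and lower bounds gives an exact criterion.

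**Corollary 6 (Sample-size characterization).** *Consider any sequence of triples $(d,n,m)$. An estimator $\widetilde F$ with $\sup_a|\widetilde F(a)-F(a)|\to0$ in probability, uniformly over $\mathcal M_d$, exists if and only if*

$$
\frac n{\log d}\to\infty,\qquad m\to\infty,\qquad\frac{nm}d\to\infty .
$$

*When these conditions hold, the empirical OTAF objective is such an estimator.*

Both parts of assumption (1) play a role in Theorem 1.

**Proposition 7 (Role of the assumptions).** *Consider covers as in Theorem 1(ii), with $q=1$.*

*(i) There is a population of Gaussians with covariance $I_d$ and means of norm $\sqrt d$ for which every cover at accuracy $1/2$ has $\log|\mathcal N|\ge cd$.*

*(ii) Let $2\le r\le k$ be integers and $d=2^k$. There is a population of centered distributions with covariance $I_d$ for which every cover at accuracy $\varepsilon<2^{-r/2-1}$ has $\log|\mathcal N|\ge\binom kr/8$.*

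Part (i) is the situation of ordinary discriminant analysis, where the dimension enters through the subject means. Part (ii) shows that under a covariance bound alone, no fixed power of $\log d$ works at every accuracy.

## 5. Conclusion and Discussion

For uniformly subgaussian subjects with bounded means, differences in covariance and shape can be searched over all projections at a cost of order $\log d$ subjects. The linear cost in $d$ falls on the total number of cells. This gives a theoretical basis for supervised projection in studies with many cells and few subjects.

The exponents in (2) are large, so the results describe scaling and do not certify any particular small cohort. They concern the Wasserstein objective. We do not treat its aggregated version for Gaussian mixtures, data-dependent selection of pairs, or the computation of a maximizer. It remains open whether the nearly parametric rate holds without Gaussian noise, and whether subexponential tails allow a polylogarithmic cohort size.

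## Appendix A. A Regular Distribution on Projections

**Lemma 8.** *Let $\mathcal A$ and $\mu_0$ be as in Proposition 2, and let $h_1\ge h_2>0$. There is a distribution $\mu$ on $\mathcal A$ with*

$$
\operatorname{KL}(\mu\|\mu_0)\le qh_1/2+q^2h_2\log(dq) \tag{3}
$$

*and the following property. Let $A\sim\mu$, $\bar A=EA$, $\widetilde A=A-\bar A$, and $\xi=\widetilde A\theta$, where $\|\theta\|\le1$. Then $\|\xi\|\le2$ and $E\|\xi\|^2\le1$. Moreover, for all $z$, $t$, and symmetric $Q$ with $\|Q\|\le1$,*

$$
Ee^{\langle z,\xi\rangle}\le e^{\|z\|^2/(2h_1)},\qquad Ee^{t(\xi^\top Q\xi-E\xi^\top Q\xi)}\le e^{5t^2/(2h_2)}. \tag{4}
$$

*Proof.* Let $w=\operatorname{vec}(A)/\sqrt q$, which is a unit vector. For a distribution $\pi$ on $\mathcal A$, put $\rho_\pi=E_\pi ww^\top$ and $\bar A_\pi=E_\pi A$. Let $\mu$ minimize

$$
\Phi(\pi)=\operatorname{KL}(\pi\|\mu_0)-q^2h_2\operatorname{tr}(\rho_\pi\log\rho_\pi)-\tfrac12h_1\|\bar A_\pi\|_F^2 .
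$$

We have $0\le-\operatorname{tr}(\rho_\pi\log\rho_\pi)\le\log(dq)$ and $\|\bar A_\pi\|_F^2\le q$. Hence $\Phi(\mu)\le\Phi(\mu_0)$ gives (3).

Among distributions with the same support as $\mu$, the range of $\rho_\pi$ is fixed and $\Phi$ is smooth. With logarithms taken on that range, the first-order condition on the support of $\mu$ is

$$
\log\frac{\mu(A)}{\mu_0(A)}=\text{constant}+q^2h_2\,w^\top(\log\rho_\mu)w+h_1\langle\bar A_\mu,A\rangle .
$$

Substituting this identity gives, for every $\pi\ll\mu$,

$$
0\le\Phi(\pi)-\Phi(\mu)=\operatorname{KL}(\pi\|\mu)-q^2h_2\operatorname{tr}\{\rho_\pi(\log\rho_\pi-\log\rho_\mu)\}-\tfrac12h_1\|\bar A_\pi-\bar A_\mu\|_F^2 .
$$

By the quantum Pinsker inequality, the trace is at least $\frac12\|\rho_\pi-\rho_\mu\|_{\rm tr}^2$, where $\|\cdot\|_{\rm tr}$ is the trace norm.

Suppose a function $f$ satisfies $E_\pi f-E_\mu f\le a\|\rho_\pi-\rho_\mu\|_{\rm tr}+b\|\bar A_\pi-\bar A_\mu\|_F$ for all $\pi\ll\mu$. The Gibbs variational formula then gives

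$$
\log E_\mu e^{f-E_\mu f}=\sup_{\pi\ll\mu}\{E_\pi f-E_\mu f-\operatorname{KL}(\pi\|\mu)\}\le\frac{a^2}{2q^2h_2}+\frac{b^2}{2h_1}.
$$

For $f=\langle z,\xi\rangle$, take $a=0$ and $b=\|z\|$. For $f=t\xi^\top Q\xi$, expand $\xi=A\theta-\bar A\theta$ and take $a=q|t|$ and $b=2|t|$. This proves (4). The remaining claims follow from $\|\bar A\|\le1$ and $E\widetilde A^\top\widetilde A=I_q-\bar A^\top\bar A$. ∎

From now on, fix an integer $J\ge1$ and $\delta\in(0,1]$. Take $\mu$ from Lemma 8 with

$$
h_1=C_1J^2\delta^{-2}\log(ed),\qquad h_2=J\delta^{-2}, \tag{5}
$$

where $C_1$ is a sufficiently large absolute constant. For $\mathbf i\in\{1,\dots,d\}^r$, write $\xi^{\mathbf i}=\xi_{i_1}\cdots\xi_{i_r}$.

**Lemma 9.** *Let $1\le r\le J$. Let $M_{\mathbf i}$ be real matrices with at most $(d+1)^J$ rows and columns, such that $\sum M_{\mathbf i}M_{\mathbf i}^\top\preceq I$ and $\sum M_{\mathbf i}^\top M_{\mathbf i}\preceq I$. Then $M(\xi)=\sum\xi^{\mathbf i}M_{\mathbf i}$ satisfies*

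$$
\big(E_\mu\|M(\xi)\|^{4J}\big)^{1/(4J)}\le e\,\delta^{\max(1,r/2)} .
$$

*Proof.* By symmetric dilation, we may assume that the matrices are symmetric, of size $N\le2(d+1)^J$, with $\sum M_{\mathbf i}^2\preceq I$. Let $p$ be the smallest even integer that is at least $4J\log(ed)$. Then $p\ge4J$ and $N^{1/p}\le e$.

For $r=1$, the function $x\mapsto\operatorname{tr}M(x)^p$ is convex. The noncommutative Khintchine inequality gives $E\operatorname{tr}M(G)^p\le Np^{p/2}$. By (4) and Fact A,

$$
E\operatorname{tr}M(\xi)^p\le N(Cp/h_1)^{p/2}.
$$

For $r\ge2$, write $E\operatorname{tr}M(\xi)^p=\langle E\xi^{\otimes rp},U\rangle$, where $U$ has entries $\operatorname{tr}(M_{\mathbf i_1}\cdots M_{\mathbf i_p})$. Summing over one index at a time,

$$
\|U\|_F^2\le N\sum\|M_{\mathbf i_1}\cdots M_{\mathbf i_p}\|_F^2\le N^2 .
$$

For an independent copy $\xi'$, we have $\|\xi'\|\le2$, so (4) gives

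$$
\|E\xi^{\otimes rp}\|_F^2=E\langle\xi,\xi'\rangle^{rp}\le(Crp/h_1)^{rp/2}.
$$

Thus $E\operatorname{tr}M(\xi)^p\le N(Crp/h_1)^{rp/4}$. In both cases, (5) ensures $Crp/h_1\le\delta^2$, and taking $p$th roots completes the proof. ∎

## Appendix B. Hermite Coefficients of a Subgaussian Projection

Let $(X,G)$ be coupled as in Fact B, independently of $A\sim\mu$. We write $E_X$ for expectation over $(X,G)$ alone. By Jensen's inequality, $X$ satisfies (1). Define

$$
Q_X=I_d-\operatorname{Cov}(G\mid X),\qquad\Omega_X=E_\mu\widetilde A^\top Q_X\widetilde A .
$$

The conditional Poincaré inequality gives $0\preceq Q_X\preceq I_d$, and hence $0\preceq\Omega_X\preceq I_q$. Define functions $H_\alpha$ of $(A,X)$, for $\alpha\in\mathbb N^q$, by

$$
\exp\big(\theta^\top\widetilde A^\top X-\tfrac12\theta^\top\Omega_X\theta\big)=\sum_\alpha\theta^\alpha H_\alpha,\qquad H_j(\theta)=\sum_{|\alpha|=j}\theta^\alpha H_\alpha. \tag{6}
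$$

**Lemma 10.** *Let $1\le j\le J$, $\|\theta\|\le1$, $p\ge4$, and $1/p+1/p'=1$. Put $\delta_j=\delta^{\max(1,j/6)}$. For every function $u$,*

$$
\big\|E_X[u(X)H_j(\theta)]\big\|_{L^2(\mu)}\le(C\sqrt p)^j\,\delta_j\,\|u(X)\|_{p'} . \tag{7}
$$

*For $|\alpha|=j$, the same bound holds for $H_\alpha$ with an additional factor $j^j/\alpha!$.*

*Proof.* By separating real and imaginary parts, we may assume that $u$ is real. Let $\xi=\widetilde A\theta$ and $v_X=\theta^\top\Omega_X\theta=E_\mu\xi^\top Q_X\xi\in[0,1]$.

**Conditional cumulants.** Condition on $X$ and put $Y=G-X$, which is centered. Let $\kappa_l$ be its $l$th cumulant tensor. We claim that $\kappa_l$, viewed as a $d\times d^{l-1}$ matrix, has norm at most $(l-1)!$. The argument iterates the Poincaré inequality, as in Kothari and Steinhardt (2017).

Define the Appell tensors

$$
\mathsf A_l(y)=\nabla_z^l\big\{e^{\langle z,y\rangle}/Ee^{\langle z,Y\rangle}\big\}\big|_{z=0}.
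$$

For $l\ge1$ we have $E\mathsf A_l(Y)=0$. For a symmetric tensor $U$ with slices $U_i$, we have $\partial_i\langle U,\mathsf A_l\rangle=l\langle U_i,\mathsf A_{l-1}\rangle$. Applying the Poincaré inequality $l$ times gives

$$
E\langle U,\mathsf A_l(Y)\rangle^2\le(l!)^2\|U\|_F^2 .
$$

Differentiating $\nabla\log Ee^{\langle z,Y\rangle}=E[Ye^{\langle z,Y\rangle}]/Ee^{\langle z,Y\rangle}$ shows that $\kappa_{l+1}=E[Y\otimes\mathsf A_l(Y)]$. The claim now follows from Cauchy–Schwarz and $\operatorname{Cov}(Y)\preceq I_d$.

**Expansion.** Put

$$
b_2=\tfrac12(\xi^\top Q_X\xi-v_X),\qquad b_l=-\langle\kappa_l,\xi^{\otimes l}\rangle/l!\quad(l\ge3).
$$

For $t$ near zero, $G=X+Y$ gives

$$
e^{t\langle\xi,X\rangle-t^2v_X/2}=E\big[e^{t\langle\xi,G\rangle-t^2\|\xi\|^2/2}\,\big|\,X\big]\exp\Big(\sum_{l\ge2}t^lb_l\Big).
$$

Define the Hermite tensors $\mathsf T_r(G)$ by $e^{\langle z,G\rangle-\|z\|^2/2}=\sum_r\langle z^{\otimes r},\mathsf T_r(G)\rangle$. Orthogonality and Gaussian hypercontractivity give

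$$
\|\langle U,\mathsf T_r(G)\rangle\|_p\le p^{r/2}\|U\|_F . \tag{8}
$$

Comparing coefficients of $t^j$ expresses $E_X[uH_j(\theta)]$ as a sum of at most $2^j$ terms, each with a coefficient in $[0,1]$, of the form

$$
Z=E_X\Big[u(X)\,\langle\xi^{\otimes r},\mathsf T_r(G)\rangle\prod_{i=1}^kb_{l_i}\Big],\qquad r+l_1+\dots+l_k=j,\quad l_i\ge2 .
$$

We bound $Z$ in one of two ways, according to which factor carries enough of the degree.

**Case $r\ge j/3$.** Each $b_l$ is a bilinear form whose matrix has norm at most one. For $b_2$, both arguments are $(1,\xi)$ and the matrix is $\frac12\operatorname{diag}(-v_X,Q_X)$. For $l\ge3$, the arguments are $\xi$ and $\xi^{\otimes(l-1)}$. Taking Kronecker products,

$$
\prod_ib_{l_i}=\phi(\xi)^\top K_X\,\widetilde\phi(\xi),\qquad\|K_X\|\le1,\qquad\|\phi\|\,\|\widetilde\phi\|\le3^j .
$$

Here $\phi$ and $\widetilde\phi$ do not depend on $X$, and they have dimension at most $(d+1)^j$. An empty product equals one. Therefore

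$$
Z=\phi^\top\Big(\sum_{\mathbf i}\xi^{\mathbf i}M_{\mathbf i}\Big)\widetilde\phi,\qquad M_{\mathbf i}=E_X[u(X)\,\mathsf T_r(G)_{\mathbf i}\,K_X].
$$

Let $w$ be a unit vector, and let $z_{\mathbf i}$ be vectors with $\sum\|z_{\mathbf i}\|^2=1$. Apply Hölder's inequality, and then apply (8) to each coordinate together with Minkowski's inequality. This gives

$$
\sum_{\mathbf i}z_{\mathbf i}^\top M_{\mathbf i}w\le\|u\|_{p'}\Big(E\Big\|\sum_{\mathbf i}\mathsf T_r(G)_{\mathbf i}z_{\mathbf i}\Big\|^p\Big)^{1/p}\le p^{r/2}\|u\|_{p'} .
$$

Hence $\sum M_{\mathbf i}^\top M_{\mathbf i}\preceq p^r\|u\|_{p'}^2I$, and the same holds for $\sum M_{\mathbf i}M_{\mathbf i}^\top$. Since $r\ge1$ and $r/2\ge j/6$, Lemma 9 yields

$$
\|Z\|_{L^2(\mu)}\le e\,3^jp^{r/2}\delta_j\|u\|_{p'} .
$$

**Case $r<j/3$.** Now $k\ge1$ and $\sum l_i>2j/3$. Fix $X$. By (4) and (5), $\|b_2\|_{L^{4J}(\mu)}\le C\delta$.

For $l\ge3$, write $b_l=-\xi^\top M(\xi)\xi$, where $M(\xi)$ has degree $l-2$ and its coefficients are the symmetric matrix slices of $\kappa_l/l!$. The cumulant bound gives $\sum M_{\mathbf i}^2\preceq I$, so Lemma 9 applies. Thus, for every $l\ge2$ that occurs,

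$$
\|b_l\|_{L^{4J}(\mu)}\le C\delta^{\max(1,l/4)} .
$$

Hölder's inequality gives $\|\prod_ib_{l_i}\|_{L^4(\mu)}\le C^j\delta_j$, uniformly in $X$. By Minkowski's inequality, Hölder's inequality, $p\ge4$, and (8),

$$
\|Z\|_{L^2(\mu)}\le C^j\delta_j\,E_X\Big[|u|\,\big\|\langle\xi^{\otimes r},\mathsf T_r(G)\rangle\big\|_{L^4(\mu)}\Big]\le C^j\delta_j\,2^rp^{r/2}\|u\|_{p'} .
$$

Summing the terms proves (7).

Finally, $H_\alpha$ equals $j!/\alpha!$ times the symmetric multilinear form of $H_j$, evaluated at coordinate vectors. Polarization bounds this form by $j^j/j!$ times the supremum over $\|\theta\|\le1$. This proves the last claim. ∎

## Appendix C. Proofs of Proposition 2 and Theorem 1

### C.1 Reductions and Parameters

The distribution $\mu$ will not depend on $P$. It suffices to treat finitely supported $P$. Indeed, conditional expectations of $X$ on finite partitions satisfy (1) and can be chosen to converge to $X$ in $L^1$. The smoothed projected densities then converge in $L^1$ for each of the finitely many $A$.

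Multiplying both $X$ and $\eta$ by $c_0$ preserves $L^1$ distances and changes (2) only by a constant. By Facts A and B, we may therefore assume that $P$ is the distribution of $\bar x+X$, where $\|\bar x\|\le1$ and $X$ is as in Appendix B.

For sufficiently large absolute constants $C_2$ and $C_3$, put

$$
\Lambda^2=C_2\,q\log\frac{eq}{\eta\varepsilon},\qquad J=\Big\lceil\frac{20\Lambda^2}{\eta^2}\Big\rceil,\qquad\Gamma=\frac{C_3Jq^{3/2}\Lambda^2}{\eta},\qquad\delta=\frac{\varepsilon}{140\,\Gamma^6}.
$$

In particular, $\Lambda\ge2$ and $\Gamma\delta^{1/6}\le1/2$. By (3) and (5),

$$
\operatorname{KL}(\mu\|\mu_0)\le Cq^2J^2\Gamma^{12}\varepsilon^{-2}\log(ed)\le\mathcal H .
$$

Let $f_A$ be the density of the distribution of $A^\top X$ convolved with $\gamma_\eta$. Let $g_X$ be the density of $N(\bar A^\top X,\Omega_X+\eta^2I_q)$, and put $f_*=E_Xg_X$. The density $f_*$ does not depend on $A$. Define

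$$
t_j(y)=\sum_{|\alpha|=j}E_X[H_\alpha\,(-\partial)^\alpha g_X(y)],\qquad R=f_A-f_*-\sum_{j=1}^Jt_j,\qquad\zeta=\eta^{-q}e^{-\Lambda^2/8}.
$$

### C.2 The Terms of the Expansion

Fix $y$, and let $D$ be its Mahalanobis distance from the mean of $g_X$. For complex $w$ with $\|w\|\le\eta/\Lambda$,

$$
|g_X(y+w)|\le g_X(y)\,e^{D/\Lambda+1/2}.
$$

If $D\le\Lambda$, the right side is at most $e^{3/2}g_X(y)$. If $D>\Lambda$, it is at most $e^{3/2}\zeta$, because $g_X(y)\le\eta^{-q}e^{-D^2/2}$. Cauchy's estimate on the polydisc of radius $\eta/(\Lambda\sqrt q)$ therefore gives

$$
|\partial^\alpha g_X(y)|\le5\,\alpha!\,(\Lambda\sqrt q/\eta)^{|\alpha|}\{g_X(y)+\zeta\}.
$$

As a function of $X$, the quantity $g_X(y)+\zeta$ lies between $\zeta$ and $2e^{\Lambda^2/8}\zeta$. Take $p=\Lambda^2$. Interpolation between $L^1$ and $L^\infty$ gives

$$
\|g_X(y)+\zeta\|_{p'}\le2\{f_*(y)+\zeta\}.
$$

There are at most $q^j$ multi-indices of degree $j$. Lemma 10 now yields $\|t_j(y)\|_{L^2(\mu)}\le\Gamma^j\delta_j\{f_*(y)+\zeta\}$. Since $\Gamma\delta^{1/6}\le1/2$,

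$$
\sum_{j=1}^J\|t_j(y)\|_{L^2(\mu)}\le7\Gamma^6\delta\,\{f_*(y)+\zeta\}=\frac{\varepsilon}{20}\{f_*(y)+\zeta\}. \tag{9}
$$

### C.3 The Remainder

Let a hat denote the Fourier transform $\int e^{i\theta^\top y}(\cdot)\,dy$. By (6),

$$
\widehat f_A(\theta)=\sum_{j\ge0}i^jE_X[\widehat g_X(\theta)H_j(\theta)].
$$

The term $j=0$ is $\widehat f_*$, and the term $j\ge1$ is $\widehat t_j$.

Suppose first that $\|\theta\|\le\Lambda/\eta$. By (6) and (1),

$$
E_X\sum_j2^j|H_j(\theta)|\le E_X\exp\big(2|\theta^\top\widetilde A^\top X|+2\|\theta\|^2\big)\le2e^{10\|\theta\|^2}.
$$

Hence $|\widehat R(\theta)|\le2^{1-J}e^{10\Lambda^2/\eta^2}\le2e^{-3\Lambda^2/\eta^2}$.

Suppose next that $\tau=\eta\|\theta\|>\Lambda$. Both $|\widehat f_A|$ and $|\widehat g_X|$ are at most $e^{-\tau^2/2}$. Apply (7) with $p=4$, using homogeneity in $\theta$. Our parameters satisfy $C\delta^{1/6}\le\eta/J$, so for $1\le j\le J$,

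$$
\|\widehat t_j(\theta)\|_{L^2(\mu)}\le e^{-\tau^2/2}(C\|\theta\|\delta^{1/6})^j\le e^{-\tau^2/2}\tau^j/j!\,.
$$

Thus $\|\widehat R(\theta)\|_{L^2(\mu)}\le3e^{\tau-\tau^2/2}\le9e^{-\tau^2/4}$.

In both cases, $\|\widehat R(\theta)\|_{L^2(\mu)}\le9e^{-\Lambda^2/8-\eta^2\|\theta\|^2/8}$. Fourier inversion gives

$$
\sup_y\|R(y)\|_{L^2(\mu)}\le9\zeta. \tag{10}
$$

### C.4 Completion of the Proofs

**Proof of Proposition 2.** Under $f_A$ and $f_*$, each coordinate is centered and subgaussian with variance proxy at most 3. Each density therefore has mass at most $2qe^{-\Lambda^2/6}$ outside $[-\Lambda,\Lambda]^q$. Integrating (9) and (10) over this cube gives

$$
\big(E_\mu\|f_A-f_*\|_1^2\big)^{1/2}\le\frac\varepsilon{20}+10\Big(\frac{2\Lambda}\eta\Big)^qe^{-\Lambda^2/8}+4qe^{-\Lambda^2/6}\le\frac\varepsilon{10},
$$

provided that $C_2$ is large enough.

It remains to restore the mean. Translating a $\gamma_\eta$-smoothed density by $z$ changes it by at most $\|z\|/\eta$ in $L^1$. By (4),

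$$
\big(E_\mu\|\widetilde A^\top\bar x\|^2\big)^{1/2}/\eta\le\sqrt{q/h_1}\big/\eta\le\varepsilon/140 .
$$

So $(A_\#P)*\gamma_\eta$ is within root-mean-square distance $\varepsilon/8$ of the fixed density $f_*(\cdot-\bar A^\top\bar x)$. The triangle inequality completes the proof. ∎

**Proof of Theorem 1.** Let $\mathcal A$ be a finite set that is $\varepsilon$-separated in the pseudometric of part (i), and take $\mu$ from Proposition 2. Integrating that proposition over $\Pi$ gives $\Pr(A\ne A')\le1/16$. Some atom of $\mu$ therefore has mass at least $15/16$, and so

$$
\tfrac{15}{16}\log|\mathcal A|-\log2\le\operatorname{KL}(\mu\|\mu_0)\le\mathcal H .
$$

A maximal separated set is a cover. Enlarging the constant in (2) proves part (i).

For part (ii), put $\omega(\tau)=\tau\log(2e/\tau)$ on $[0,2]$. For three distributions $\mathcal Q,\mathcal Q',\mathcal R$, each of the form $(A_\#P)*\gamma_\eta$ with $P\in\mathcal S_d$, we claim that

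$$
|W^2(\mathcal Q',\mathcal R)-W^2(\mathcal Q,\mathcal R)|\le Cq\,\omega(\|\mathcal Q-\mathcal Q'\|_1). \tag{11}
$$

To see this, glue a maximal coupling $(U,U')$ of $\mathcal Q,\mathcal Q'$ to an optimal coupling $(U,V)$ of $\mathcal Q,\mathcal R$. Then

$$
W^2(\mathcal Q',\mathcal R)\le W^2(\mathcal Q,\mathcal R)+E\big[\|U'-V\|^2;\,U\ne U'\big].
$$

The variable $\|U'-V\|^2$ has subexponential norm at most $Cq$. Its integral over an event of probability at most $\tau$ is therefore at most $Cq\,\omega(\tau)$. Exchanging $\mathcal Q$ and $\mathcal Q'$ proves (11).

Smoothing moves a distribution by at most $\eta\sqrt q$ in $W$, and $\omega(\tau)\le C\sqrt\tau$. Take $\mathcal R=\mathcal Q$ in (11). A cover from part (i) at accuracy $\varepsilon_0$ then satisfies

$$
\int W^2(A_\#P,A'_\#P)\,d\Pi(P)\le8q\eta^2+Cq\sqrt{\varepsilon_0}.
$$

Choosing $\eta=\varepsilon/(4\sqrt q)$ and $\varepsilon_0=c\varepsilon^4/q^2$ proves part (ii). ∎

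## Appendix D. Proof of Theorem 3

**Sampling of subjects.** Each all-pair average is an average, over permutations of the subjects within classes, of averages over disjoint pairs. By convexity, it suffices to treat $N\ge n/3$ independent, identically distributed pairs $(P_k,P_k')$. Consider the smoothed costs

$$
D^\eta_A(P,P')=W^2\{(A_\#P)*\gamma_\eta,(A_\#P')*\gamma_\eta\}\in[0,12q].
$$

Apply Theorem 1(i) to the uniform distribution on the $2N$ sampled subjects. Use (11) and the inequality $\omega(\tau)\le\tau\log(2e/\varepsilon)+\varepsilon$. This gives a cover of $\{D_A^\eta\}$ in the empirical $L^2$ norm, with radius $Cq\varepsilon\log(2e/\varepsilon)$.

For $t\in(0,1]$, take $\varepsilon=ct/\log(e/t)$. The radius is then at most $qt$, and the log-cardinality is at most

$$
\{(2q/\eta)\log(e/t)\}^C\,t^{-2}\log(ed).
$$

Symmetrization and Dudley's entropy integral, truncated at radius $qs$, give

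$$
E\sup_A\Big|\frac1N\sum_kD^\eta_A(P_k,P_k')-ED_A^\eta\Big|\le\{(2q/\eta)\log(e/s)\}^C\,s. \tag{12}
$$

If $P=P^\circ*N(0,\eta^2I_d)$ belongs to $\mathcal S_d$, then so does $P^\circ$, and $A_\#P=(A_\#P^\circ)*\gamma_\eta$. Applying (12) to the subjects $P^\circ$ proves part (ii).

For part (i), note that $|D_A^\eta-D_A|\le Cq\eta$. The expected error is thus at most $Cq\eta+C(2q/\eta)^{C_4}s^{1/2}$, for an absolute constant $C_4$. Choose $\eta=2qs^{1/(2C_4+2)}$. If this exceeds one, the claim follows instead from $D_A\le8q$.

**Sampling of cells.** Condition on the subjects. Let $\widehat P_k$ be their empirical measures, and put

$$
t=\frac d{nm}\le1,\qquad\mathcal E(A)^2=\frac1{2n}\sum_{k=1}^{2n}W^2(A_\#\widehat P_k,A_\#P_k).
$$

Let $\widehat\Sigma$ be the pooled second-moment matrix of all cells. The cells are independent and uniformly subgaussian, so the standard net bound gives $E\|\widehat\Sigma\|\le C$. Moreover,

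$$
|\mathcal E(A)-\mathcal E(A')|\le(\|\widehat\Sigma\|^{1/2}+\sqrt2)\,\|A-A'\|_F .
$$

Up to a factor of two and an additive $Ct^2$ in $E\sup_A\mathcal E(A)^2$, we may therefore restrict $A$ to a $t$-net. Its log-cardinality is at most $dq\log(3\sqrt q/t)$.

Let $T$ be the metric projection onto the ball of radius $K$ in $\mathbb R^q$, where $K^2=C_q\log(e/t)$. For fixed $A$, the triangle inequality gives $\mathcal E(A)^2\le3(U+L+EL)$. Here

$$
U=\frac1{2n}\sum_kW^2(T_\#A_\#\widehat P_k,T_\#A_\#P_k),
$$

and $L$ is the average of $(\|A^\top x\|-K)_+^2$ over all cells. The choice of $K$ ensures $EL\le t$. Since $T$ is 1-Lipschitz, Theorem 1 of Fournier and Guillin (2015) gives $EU\le C_qm^{-2/(q+4)}$.

Changing one cell changes $U$ by at most $2K^2/(nm)$. The summands of $L$ are independent, with subexponential norms at most $C_q$. The bounded-differences and Bernstein inequalities, with a union bound over the net, give

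$$
E\max_A|U-EU|+E\max_A|L-EL|\le C_q\,t^{1/2}\log^{3/2}(e/t).
$$

Hence $E\sup_A\mathcal E(A)^2\le C_q(m^{-2/(q+4)}+t^{2/5})$.

Every subject appears in equally many pairs, so the triangle inequality gives

$$
\big|\widehat V_\iota(A)^{1/2}-V_\iota^{(n)}(A)^{1/2}\big|\le2\mathcal E(A).
$$

Together with $V_\iota^{(n)}\le8q$, this proves part (iii). ∎

## Appendix E. Proofs of the Lower Bounds

**Proof of Theorem 5(i).** Let class 1 consist of $N(0,S^2I_d)$, where $S$ is uniform on $\{1/4,1\}$. Class 2 will consist of centered Gaussians whose standard deviation $T_a$ in direction $a$ is at most $1/2$. With $x=ET_a$ and $M=ET_a^2$,

$$
V_W(a)=\tfrac9{64}+M-x^2,\qquad F(a)=1+\frac{(5/8-x)^2}{9/64+M-x^2}. \tag{13}
$$

For fixed $M$, this ratio decreases in $x$ on $[0,\sqrt M]$, because $x(5/8-x)\le25/256<9/64$.

We use the following form of Fano's inequality. Suppose that $N\ge3$ hypotheses are each within Kullback–Leibler divergence $(\log N)/4$ of a common reference. Then every test errs with probability at least $3/4-\log2/\log3>1/10$ under some hypothesis.

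*The number of subjects.* Give class 2 the covariance $\operatorname{diag}(\sigma_1^2,\dots,\sigma_d^2)$, with independent $\sigma_l\in\{1/4,1/2\}$. Under hypothesis $i$, the variables $\sigma_l$ are uniform, except that $\Pr(\sigma_i=1/4)=1/2+\beta$. Take

$$
\beta=\tfrac14\min\{1,\sqrt{\log d/n}\}.
$$

Put $w=a_i^2$. Then $M=5/32-3w\beta/16$, and concavity of the square root gives $x\ge3/8-w\beta/4$. By (13),

$$
F(a)\le1+\frac{(1+w\beta)^2}{5/2-w^2\beta^2},
$$

with equality at $a=e_i$. The right side has derivative at least $4/5$ in $w\beta$. Thus every $a$ with $a_i^2\le1/2$ loses at least $2\beta/5$.

Even when the subjects are revealed, the divergence from the model with $\beta=0$ is at most $4n\beta^2\le(\log d)/4$. Apply Fano's inequality to the test that selects the largest $\widehat a_i^2$.

*The total number of cells.* Choose $N\ge\max(3,e^{cd})$ unit vectors with pairwise inner products at most $1/2$ in absolute value. Under hypothesis $v$, every class-2 subject equals $N\{0,(I_d-\beta vv^\top)/4\}$, where $\beta\le3/4$. By (13),

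$$
F(v)-F(a)\ge\tfrac49\beta(1-\langle a,v\rangle^2).
$$

For any $a$, at most one of the chosen vectors has $\langle a,v\rangle^2>3/4$. The divergence from the model with $\beta=0$ is at most $nm\beta^2$. Fano's inequality applies with $\beta=c\min\{1,\sqrt{d/(nm)}\}$.

Taking the larger of the two bounds completes the proof. ∎

**Proof of Theorem 5(ii).** For $p\in[0,1]$, let $P_p=(1-p)N(0,I_d/16)+pN(0,I_d)$. All its one-dimensional projections have the same quantile function $Q_p$. The value $x(p)=Q_p(3/4)$ solves

$$
(1-p)\Phi(4x)+p\Phi(x)=3/4,
$$

where $\Phi$ now denotes the standard normal distribution function.

The function $x(p)$ is not constant. If it were a polynomial, this identity would extend to all real $p$ by analyticity. Its left side would then tend to 0 or 1 as $p\to\infty$, which is impossible. Hence some divided difference of $x$ of order $m+1$ is nonzero.

Normalize the positive and negative parts of this divided difference, and mix each equally with $(\delta_0+\delta_1)/2$. We obtain distributions $\pi,\pi'$ on $[0,1]$ whose first $m$ moments agree, but with $E_\pi x(p)\ne E_{\pi'}x(p)$.

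Compare the models in which the two classes draw $p$ from $(\pi,\pi)$ and from $(\pi,\pi')$. The atoms at 0 and 1 give $V_W\ge9/128$ in both. The joint density of $m$ cells is a polynomial of degree $m$ in $p$, so the observed data have the same distribution in both models.

In the first model, $F=1$. In the second, the quantile formula for $W$ gives

$$
V_B-V_W=\int_0^1\{E_\pi Q_p(u)-E_{\pi'}Q_p(u)\}^2\,du .
$$

This is positive by continuity at $u=3/4$, and it does not depend on $n$ or $d$. Take $c_m$ to be half the difference between the two values of $F$. ∎

**Proof of Corollary 6.** Sufficiency follows from Theorem 3, Corollary 4, and Markov's inequality. Conversely, an approximate maximizer of a uniformly consistent estimator has vanishing loss in $F$. Theorem 5(i) then forces $n/\log d\to\infty$ and $nm/d\to\infty$. Theorem 5(ii) excludes any subsequence on which $m$ is bounded. ∎

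**Proof of Proposition 7.** For part (i), let $\Pi$ be uniform on the distributions $N(\sqrt d\,e_l,I_d)$, $l=1,\dots,d$. Then $\int W^2(a_\#P,a'_\#P)\,d\Pi=\|a-a'\|^2$, so the problem is to cover the Euclidean sphere.

Part (ii) uses the local decoding of Reed–Muller codes. Index the coordinates by $\mathbb F_2^k$. For each $r$-subset $T\subset\{1,\dots,k\}$, let $P_T$ be the distribution of

$$
X=\sqrt{d/2^r}\,\sum_{x\in\mathcal C}\sigma_xe_x .
$$

Here $\mathcal C$ is a uniformly random subcube with free coordinates $T$, and the signs $\sigma_x$ are uniform subject to having product one. This distribution is centered and has covariance $I_d$. Let $\Pi$ be uniform on the $P_T$.

For a polynomial $f=\sum_{|T|=r}f_T\prod_{l\in T}x_l$ over $\mathbb F_2$, let $a_f$ have coordinates $(-1)^{f(x)}/\sqrt d$. We have $\sum_{x\in\mathcal C}f(x)=f_T$ in $\mathbb F_2$. Under $P_T$, the integer $2^{r/2}\langle a_f,X\rangle$ is therefore congruent to $2f_T$ modulo 4. If $f_T\ne g_T$, the projections of $P_T$ along $a_f$ and $a_g$ are at Wasserstein distance at least $2^{1-r/2}$.

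By the Gilbert–Varshamov bound, there are at least $\exp\{\binom kr/8\}$ polynomials that pairwise differ in at least one quarter of their coefficients. The corresponding directions are $2^{-r/2}$-separated in root-mean-square Wasserstein distance, which proves the claim. ∎
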